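# Reliable Computation of the Largest Ball of Robot Capabilities: Hardness and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forces or joint accelerations that an uncertain robot can always deliver are modeled by the tolerance solution set of an interval linear system. Pickard, Padois, Hladík and Daney obtain the largest Euclidean ball in this set from a linear program of exponential size, and they ask whether the problem is tractable. This work answers the question for rational data of encoding length $L$.

The exact problem is co-NP-hard, even for a single equation whose coefficients share an arbitrarily small fixed relative tolerance. Nevertheless, a certified ball whose radius is within a factor $1+\varepsilon$ of the largest can be computed in time $\varepsilon^{-1/2}\operatorname{poly}(L,\log(1/\varepsilon))$. A smaller exponent would solve Subset Sum with a power saving in the target. The hardness and the scheme extend to $p$-norm balls for each fixed rational $1<p<\infty$. For narrow intervals, one small cone program has a relative error of second order in the relative widths.

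## I. Introduction

A planner can safely use a simplified robot model only if the limits in that model are achievable in every state that the robot may visit. A ball of forces or accelerations is a convenient limit, since it gives one bound valid in all directions. When the states and design parameters lie in sets, models such as $J(q)^Tf=\tau$ and $M(q)\ddot q=\tau_e$ become interval linear systems, and the ball must lie in their tolerance solution set.

Rohn described this set by linear inequalities [2], and its inner approximation by boxes is studied in [3], [4]. For an $m\times n$ system, Pickard, Padois, Hladík and Daney find the largest inscribed n-cube by a linear program of polynomial size [1, Thm. 7]. For the n-ball they give a small but conservative linear program [1, Thm. 9] and an exact one with up to $2m\cdot2^n$ constraints [1, Thm. 10]. They leave open whether the largest ball can be computed efficiently.

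This work settles that question and improves both programs.

- Deciding whether a ball of given radius fits is co-NP-hard, already for $m=1$ (Theorem 1).
- For every rational system, the largest ball can be approximated from inside within a factor $1+\varepsilon$ in time $\min\{\varepsilon^{-1/2},2^{n/2}\}\operatorname{poly}(L,\log(1/\varepsilon))$ (Theorem 3). Lowering the exponent of $1/\varepsilon$ would lower the exponent of the target for Subset Sum (Corollary 1).
- If no row has the zero vector as a vertex, a cone program of size $O(mn)$ is never worse than the conservative program of [1]. Its error is of second order in the relative widths, whereas that of [1] can be of first order (Theorem 4).
- The hardness and the $\varepsilon^{-1/2}$ scheme hold for $p$-norm balls with fixed rational $1<p<\infty$ (Theorem 5).

The closest other work is that of Atamtürk and Gómez [5] on maximizing $c^Tt+g(d^Tt)$, with $g$ concave, over the vertices of a polytope. They prove NP-hardness and obtain the ratio $4/5$ when $g$ is the square root. Testing a given ball is a problem of this form, so hardness for a fixed center is close to their result. A variable center can move away from the hard positions, and Theorem 1 must prevent this. Their ratio also concerns the objective value and does not bound the loss in radius. The cone program used here is a dual form of the continuous relaxation of their problem, and the contribution is its bound on the radius.

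The approximation scheme trims the states of a dynamic program, as in [6]. The trimming rule adapts the principle that $N$ tangents approximate a convex function of one variable with error $O(N^{-2})$ [7], which also appears in max-plus pruning [8]. The $2^{n/2}$ bound uses the splitting idea of [9].

Sections II and III give the notation and the problems. Section IV contains the results and their proofs, and Section V relates them to the robotics problems of [1].

## II. Notation

An interval $[a]=[\underline a,\overline a]$ has radius $\Delta[a]=(\overline a-\underline a)/2$. This notation applies entrywise to vectors and matrices. The vertex set $\operatorname{vert}([a])$ of an interval vector consists of all choices of one endpoint per entry. The norm $\|\cdot\|$ is Euclidean, and $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$.

The input is an $m\times n$ interval matrix $[A]$ with rows $[a_i]$ and an interval vector $[b]$. All endpoints are rational, with total encoding length $L$. A row that is identically zero is either redundant or infeasible, so such rows are assumed absent. The relative widths are

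$$
\omega=\max_i\frac{\|\Delta[a_i]\|}{\mu_i},\qquad
\omega_0=\max_i\frac{\|\Delta[a_i]\|_\infty}{\mu_i}\le\omega,
\qquad\text{where }\ \mu_i=\min_{a\in\operatorname{vert}([a_i])}\|a\|.
$$

Both are infinite if some $\mu_i=0$. For a rational accuracy $0<\varepsilon\le1$, put

$$
K=1+\frac{\min\{1,\omega\}}{\sqrt\varepsilon}.
$$

## III. Classes of Problems

### A. Problems $r^*(x_c)$ and $r^*$

The tolerance solution set is

$$
\Sigma=\{x\mid(\forall A\in[A])(\exists b\in[b])(Ax=b)\}.
$$

Let $r^*(x_c)$ be the radius of the largest ball in $\Sigma$ centered at a given rational point $x_c\in\Sigma$, which is then counted in $L$. Let $r^*$ be the largest radius when the center is variable.

Each equation gives two one-sided rows, $(\operatorname{vert}([a_i]),\overline b_i)$ and $(-\operatorname{vert}([a_i]),-\underline b_i)$. List these as $(V_i,\beta_i)$, $i=1,\dots,2m$. For $r\ge0$,

$$
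\mathcal B(x,r)\subseteq\Sigma\iff F_i(x,r):=\max_{a\in V_i}\big(a^Tx+r\|a\|\big)\le\beta_i\quad\forall i. \tag{1}
$$

Maximizing $r$ subject to (1) is the exponential program of [1, Thm. 10].

### B. Degenerate Cases

The half-side $r_\square$ of the largest axis-parallel cube in $\Sigma$ is the value of a rational linear program of polynomial size [1, Thm. 7]. Comparing balls and cubes gives

$$
r_\square\le r^*\le\sqrt n\,r_\square. \tag{2}
$$

The same holds with the center fixed. An empty set, a zero radius and an infinite radius are therefore recognized in polynomial time. The algorithms below assume that these cases have been removed.

## IV. Inner Approximations

### A. Complexity of the Largest n-ball

Partition asks whether positive integers $g_1,\dots,g_n$ with total $W$ can be split into two parts of equal sum. It is NP-complete [11].

**Theorem 1 (Hardness for one equation).** *Fix a rational $0<\tau\le1/2$. From a Partition instance one can construct in polynomial time a rational system with a single row $[1-\tau,1+\tau]\tilde\alpha$, where $\tilde\alpha>0$, and a point $x_c\in\Sigma$, such that for $\gamma=\tau^2/(250W^2)$:*

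1. *if an equal split exists, then $r^*(x_c)\le r^*\le(1+\gamma)^2$;*
2. *otherwise, $r^*\ge r^*(x_c)\ge1+9\gamma$.*

*Consequently the tests $r^*\ge R$ and $r^*(x_c)\ge R$ are co-NP-hard.*

*Proof.* We first use real data and then round them. Put

$$
\alpha_j=\sqrt{g_j/W},\qquad \psi(z)=\sqrt{1+\tau^2+2\tau z},\qquad \xi=\psi'(0)/\tau=(1+\tau^2)^{-1/2},
$$

and consider the system

$$
[a_j]=[1-\tau,1+\tau]\alpha_j,\qquad [b]=\big[\,\xi-\psi(0),\ (1+\tau)(1+\xi)\,\big]. \tag{3}
$$

Here $\|\alpha\|=1$ and $\underline b<0<\overline b$. The vertices are $a_\sigma=(\alpha_j(1+\tau\sigma_j))_j$ for $\sigma\in\{\pm1\}^n$. With $z=\sum_jg_j\sigma_j/W\in[-1,1]$, they satisfy

$$
a_\sigma^T\alpha=1+\tau z,\qquad\|a_\sigma\|=\psi(z). \tag{4}
$$

Both quantities are at most $1+\tau\le3/2$.

Suppose that some $\sigma$ has $z=0$, and let $\mathcal B(x,r)\subseteq\Sigma$. Averaging the lower constraints at $a_\sigma$ and $a_{-\sigma}$ gives

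$$
\alpha^Tx-r\psi(0)\ge\xi-\psi(0).
$$

The upper constraint at $(1+\tau)\alpha$ gives $\alpha^Tx+r\le1+\xi$. Subtracting yields $r\le1$, whatever the center.

Suppose instead that no equal split exists, so that $|z|\ge1/W$ for every $\sigma$. Put $h=10\gamma$. Since $-\psi''=\tau^2/\psi^3\ge8\tau^2/27$ on $[-1,1]$,

$$
\psi(0)+\psi'(0)z-\psi(z)\ge\frac{4\tau^2}{27W^2}\ge3h. \tag{5}
$$

Let $x_0=(\xi-h)\alpha$, and note that $\xi>h$. By (4) and (5),

$$
\begin{aligned}
a_\sigma^Tx_0+(1+h)\|a_\sigma\|&\le(1+\tau)(1+\xi)=\overline b,\\
a_\sigma^Tx_0-(1+h)\|a_\sigma\|&\ge\underline b+3h-h\big(1+\tau z+\psi(z)\big)\ge\underline b.
\end{aligned}
$$

Hence $\mathcal B(x_0,1+h)\subseteq\Sigma$.

To round the data, choose rationals $\tilde\alpha_j\in[\alpha_j/(1+\gamma),\alpha_j]$. Also make each endpoint of $[b]$ rational by multiplying it by a factor in $[1,1+\gamma]$. Polynomially many bits suffice. The matrix $E=\operatorname{diag}(\alpha_j/\tilde\alpha_j)$ has diagonal entries in $[1,1+\gamma]$. Because $\underline b<0<\overline b$, the new solution set $\tilde\Sigma$ satisfies

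$$
E\Sigma\subseteq\tilde\Sigma\subseteq(1+\gamma)E\Sigma.
$$

Its largest radius is thus at most $(1+\gamma)^2$ in the first case. In the second case it contains $\mathcal B(Ex_0,1+10\gamma)$.

Finally, choose a rational $x_c$ within distance $\gamma$ of $Ex_0$, with $0\le x_c\le Ex_0$. Every realization $a$ of the new row has $0\le a^Tx_c\le(1+\tau)\xi$, so $x_c\in\tilde\Sigma$ in both cases. The two claims follow, and $R=1+9\gamma$ separates them. ∎

**Corollary 1.** *Consider algorithms that approximate $r^*$, or $r^*(x_c)$, from below within a factor $1+\varepsilon$.*

1. *Unless P = NP, none runs in time $\operatorname{poly}(L,\log(1/\varepsilon))$.*
2. *If one runs in time $\varepsilon^{-1/2+\delta}\operatorname{poly}(L,\log(1/\varepsilon))$ with $0<\delta<1/2$, then Subset Sum with $n$ positive integers, each at most the target $T$, is solvable in time $T^{1-2\delta}\operatorname{poly}(n,\log T)$.*

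*Proof.* Take $\tau=1/2$. Since $(1+\gamma)^3<1+9\gamma$, the accuracy $\varepsilon=\gamma=\Theta(W^{-2})$ decides Partition. A Subset Sum instance with total $G\ge T$ becomes an equivalent Partition instance on adding the item $|G-2T|$, if this is nonzero. Its total is $W\le2nT$. ∎

By [12], the Subset Sum algorithm in the second item would contradict the Strong Exponential Time Hypothesis. That hypothesis would fail under the refutation of #ETH announced in [13]. The second item is therefore stated only as a reduction, and it depends on neither work.

### B. Testing a Given n-ball

Fix a rational $\rho>0$. A pair $\pi=(c,s)$ with $s\ge0$ defines

$$
f_\pi(y)=c+\rho\sqrt{s+y},\qquad y\ge0.
$$

The pair will record $a^Tx$ and $\|a\|^2$ for a partly chosen vertex, and $y$ will be the later increase of $\|a\|^2$. For rational data, two such values are compared exactly in $O(1)$ arithmetic operations by checking signs and squaring twice.

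Let $P$ be a finite nonempty set of pairs. Among pairs with equal $s$ only one with the largest $c$ is needed, so the values $s$ are taken to be distinct. A *maximizer at $y$* is a pair in $P$ maximizing $f_\pi(y)$.

**Lemma 1.** *If $s<s'$, then $f_{(c,s)}-f_{(c',s')}$ is strictly increasing. If $y<y'$, no maximizer at $y'$ has a larger $s$ than a maximizer at $y$. Maximizers at $N$ given points can be found in $O((|P|+N)\log(|P|+N))$ operations.*

*Proof.* The first claim follows from strict concavity of the square root, and it implies the second. For the third, sort the pairs and the distinct points. Find a maximizer at the median point by scanning, split the list of pairs there, and recurse on both sides, keeping the splitting pair in both. Each level of the recursion costs $O(|P|+N)$. ∎

The next lemma is the key step. The loss from discarding a pair is bounded by the area of a grid cell in the $(y,1/s)$ plane. The maximizers follow a monotone path, which meets only $O(N)$ of the $N^2$ cells.

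**Lemma 2.** *Suppose that all pairs in $P$ have $s>0$ and that the values $1/s$ span an interval of length $\Lambda$. Let $Y\ge0$ and let $N\ge1$ be an integer. In $O((|P|+N)\log(|P|+N))$ operations one can find $P'\subseteq P$ with $|P'|\le2N$ such that, for all $y\in[0,Y]$,*

$$
\max_{\pi\in P}f_\pi(y)\le\max_{(c,s)\in P'}\left(c+\rho\Big(1+\frac{Y\Lambda}{2N^2}\Big)\sqrt{s+y}\right). \tag{6}
$$

*Proof.* If $Y=0$ or $|P|=1$, keep a maximizer at $0$. Otherwise find a maximizer $(c_l,s_l)$ at each point $y_l=lY/N$, $l=0,\dots,N$. By Lemma 1, $s_0\ge\dots\ge s_N$, and

$$
P_l=\{(c,s)\in P\mid s_l\le s\le s_{l-1}\}
$$

contains a maximizer at every $y\in[y_{l-1},y_l]$.

Cut the range of $1/s$ into $N$ consecutive cells of equal length. For each $l\ge1$, group the pairs of $P_l$ by cell, and keep from each group a pair that is best at $y_{l-1}$. If $1/s_l$ lies in cell number $k_l$, then $P_l$ has at most $1+k_l-k_{l-1}$ groups. Summing gives $|P'|\le2N$. Similarly $\sum_l|P_l|\le|P|+N$, which gives the operation count.

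Let $y\in[y_{l-1},y_l]$, let $\pi=(c,s)\in P_l$ be a maximizer at $y$, and let $\pi'=(c',s')$ be the pair kept from its group. The difference $f_\pi-f_{\pi'}$ is nonpositive at $y_{l-1}$. If $s'\le s$, it is still nonpositive at $y$. If $s<s'$, its derivative at any $t\ge0$ is

$$
\frac\rho2\Big(\frac1{\sqrt{s+t}}-\frac1{\sqrt{s'+t}}\Big)
\le\frac\rho2\Big(\frac1{\sqrt s}-\frac1{\sqrt{s'}}\Big)
\le\frac{\rho\sqrt{s'}}2\Big(\frac1s-\frac1{s'}\Big)
\le\frac{\rho\Lambda\sqrt{s'}}{2N}. \tag{7}
$$

Integrating over a length of at most $Y/N$ proves (6). ∎

**Theorem 2 (Test of a given n-ball).** *For rational $x$ and $r>0$, and each one-sided row $i$, a vertex $\hat a\in V_i$ with*

$$
F_i(x,r)\le\hat a^Tx+(1+\varepsilon)r\|\hat a\| \tag{8}
$$

*can be found in $O(n^2K\log(2nK))$ arithmetic operations. A vertex attaining $F_i(x,r)$ can be found in $O(n2^{n/2})$ operations. All numbers involved have polynomial encoding length.*

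*Proof.* Drop the row index. If both endpoints of an entry have the same absolute value, fix the entry at an endpoint maximizing $a_jx_j$. For each of the other $n'$ entries, let $e_j$ be the endpoint of smaller absolute value, let $e_j'$ be the other, and put $d_j=e_j'^2-e_j^2$. Order these entries so that $d_1\ge\dots\ge d_{n'}>0$. The case $n'=0$ is trivial.

For $S\subseteq\{1,\dots,n'\}$, let $a(S)$ use $e_j'$ for $j\in S$ and $e_j$ for the other unfixed entries. Put

$$
c(S)=a(S)^Tx,\qquad s(S)=\|a(S)\|^2=\mu^2+\sum_{j\in S}d_j,\qquad D=\sum_jd_j.
$$

Choose

$$
H=\min\{n,D^2/\mu^4\},\qquad N=\big\lceil\sqrt{nH/\varepsilon}\,\big\rceil,\qquad r_k=r(1+k\varepsilon/n),
$$

with $H=n$ if $\mu=0$. Since $d_j\le4\Delta[a_j](|e_j|+\Delta[a_j])$, the Cauchy–Schwarz inequality gives $D/\mu^2\le4\omega(1+\omega)$ when $\mu>0$. Hence $N=O(nK)$.

Start from $\mathcal S_0=\{\emptyset\}$. At stage $k$, the candidates are the sets $S$ and $S\cup\{k\}$ for $S\in\mathcal S_{k-1}$. Apply Lemma 2 to the pairs $(c(S),s(S))$ of the nonempty candidates, with $\rho=r_{k-1}$ and $Y=\sum_{j>k}d_j$. The sets kept, together with $\emptyset$, form $\mathcal S_k$.

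The ordering controls the loss. A nonempty candidate has $s(S)\ge d_k$, while $Y\le nd_k$, so $Y\Lambda\le n$. If $\mu>0$, then also $Y\le D$ and $\Lambda\le D/\mu^4$. Thus $Y\Lambda\le H$, and since $r_{k-1}\le2r$,

$$
r_{k-1}\Big(1+\frac{Y\Lambda}{2N^2}\Big)\le r_{k-1}\Big(1+\frac{\varepsilon}{2n}\Big)\le r_k. \tag{9}
$$

Define

$$
M_k=\max\Big\{c(S\cup U)+r_k\sqrt{s(S\cup U)}\ \Big|\ S\in\mathcal S_k,\ U\subseteq\{k+1,\dots,n'\}\Big\}.
$$

The number $M_{k-1}$ is the same maximum taken over all candidates of stage $k$, with radius $r_{k-1}$. Adjoining a fixed $U$ adds one constant to every $c(S)$ and one number $y\in[0,Y]$ to every $s(S)$. Since $\emptyset$ is kept, (6) and (9) give $M_{k-1}\le M_k$.

Therefore $F(x,r)=M_0\le M_{n'}$, and a set attaining $M_{n'}$ gives (8). Each stage handles $O(N)$ sets, stored by pointers to their predecessors, which gives the operation count. The values $c(S)$ and $s(S)$ are sums of $n$ products of input numbers, so they have polynomial length.

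For the exact version, split the entries into two halves and list the partial sums $(\sum a_jx_j,\sum a_j^2)$ of each. Take the first list as $P$ and the sums of squares in the second list as the points $y$. Lemma 1 finds the best completion of every choice in the second half. Return the best of these. ∎

### C. Inner Approximations of $\Sigma$

We use the following form of the ellipsoid method [10, Thm. 6.4.1]. Let a polyhedron $Q\subseteq\mathbb R^n$ be defined by rational inequalities, each of encoding length at most $\varphi$. Suppose that an oracle, given a rational point, either confirms membership or returns a violated defining inequality. Then one can find a point of $Q$, or conclude that $Q$ is empty, in time polynomial in $n$ and $\varphi$, counting each oracle call as one step. The polyhedron need not be bounded or full-dimensional.

**Theorem 3 (Largest inscribed n-ball, fixed or variable center).** *For every rational system with $0<r^*<\infty$, a deterministic algorithm finds rational $x$ and $r$ with*

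$$
\mathcal B(x,r)\subseteq\Sigma,\qquad r\ge\frac{r^*}{1+\varepsilon},
$$

*in $\min\{K,2^{n/2}\}\cdot\operatorname{poly}(L,\log(1/\varepsilon))$ bit operations. The same holds for $r^*(x_c)$, with $x=x_c$.*

*Proof.* Let $\eta$ be a power of two in $(\varepsilon/14,\varepsilon/7]$, so that $(1+\eta)^3\le1+\varepsilon$. Fix a polynomial-time rounding rule that gives each vertex a rational $\nu(a)$ with $\|a\|/(1+\eta)\le\nu(a)\le\|a\|$.

For a rational trial radius $R>0$, put $R'=R/(1+\eta)^2$. We describe a procedure that either finds an inscribed ball of radius $R'$ or shows that $R>r^*$. Define

$$
Q_R=\{x\mid a^Tx+R\nu(a)\le\beta_i\quad\forall i,\ \forall a\in V_i\}.
$$

By (1), $Q_R$ is nonempty if $R\le r^*$, and each of its points is the center of an inscribed ball of radius $R'$.

Run the ellipsoid method on $Q_R$. At a query point $x$, apply the faster version of Theorem 2 to each row, with radius $R'$ and accuracy $\eta$. This gives vertices with

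$$
F_i(x,R')\le\hat a_i^Tx+R\nu(\hat a_i).
$$

If every right-hand side is at most the corresponding $\beta_i$, stop and return $\mathcal B(x,R')$. Otherwise answer the query with the violated inequality of $Q_R$ just found.

Every answer given is a valid oracle answer for $Q_R$. If the run is not stopped early, it therefore ends with a point of $Q_R$ or with the correct conclusion that $Q_R$ is empty. It makes polynomially many queries, each of polynomial length.

Now bisect over the indices of

$$
R_k=(1+k\eta)r_\square,\qquad0\le k\le\lceil n/\eta\rceil,
$$

keeping a lower index at which a ball is known and an upper index at which $R_k>r^*$. The inscribed cube and (2) supply the initial indices. After $O(\log(n/\eta))$ trials the indices are adjacent, say $k$ and $k+1$. Then $r^*<R_{k+1}\le(1+\eta)R_k$, and the known ball has radius at least

$$
\frac{R_k}{(1+\eta)^2}\ge\frac{r^*}{1+\varepsilon}.
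$$

For a fixed center, each trial consists of the single query $x_c$. A violated inequality then shows that $R>r^*(x_c)$. ∎

No optimality is claimed for the term $2^{n/2}$. For Subset Sum itself, this bound has recently been improved [14].

### D. Inner Approximations for Narrow Intervals

The conservative program of [1, Thm. 9] maximizes $r\ge0$ subject to

$$
\max_{a\in V_i}a^Tx+r\max_{a\in V_i}\|a\|\le\beta_i\quad\forall i.
$$

Denote its value by $r_{\rm LP}$. It loses accuracy because the two maxima may occur at different vertices. The following program keeps them coupled.

**Theorem 4 (Inscribed n-ball from one cone program).** *Suppose that $\omega_0<\infty$ and $0<r^*<\infty$. Let $r_{\rm C}$ be the value of the second-order cone program*

$$
\begin{aligned}
\max\quad&r\\
\text{subject to}\quad&v_i+\textstyle\sum_jy_{ij}\le\beta_i,\\
&y_{ij}\ge ex_j+e^2u_i\quad\text{for both endpoints $e$ of entry $j$ of row $i$},\\
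&r^2\le4u_iv_i,\qquad r,u_i,v_i\ge0,
\end{aligned} \tag{10}
$$

*where $i$ runs over the one-sided rows. Every feasible point satisfies $\mathcal B(x,r)\subseteq\Sigma$, and*

$$
r_{\rm C}\ge\max\left\{r_{\rm LP},\ \frac{r^*}{\sqrt{1+\omega_0^2}}\right\}.
$$

*Proof.* The least admissible value of $\sum_jy_{ij}$ is $\max_{a\in V_i}(a^Tx+u_i\|a\|^2)$. Since $u_i\|a\|^2+v_i\ge r\|a\|$, feasibility implies (1). Taking $u_i=r/(2s_i)$ and $v_i=rs_i/2$, with $s_i=\max_{a\in V_i}\|a\|$, shows that $r_{\rm C}\ge r_{\rm LP}$.

Let $x$ be the center of a largest ball and put $r=r^*/\sqrt{1+\omega_0^2}$. Fix a row and drop its index. It suffices to find $u>0$ with

$$
G(u):=\max_{a\in V}\big(a^Tx+u\|a\|^2\big)+\frac{r^2}{4u}\le\beta.
$$

As $\mu>0$, the convex function $G$ tends to infinity at both ends of $(0,\infty)$. Let $u$ minimize it, and put $\ell=r/(2u)$. The one-sided derivatives at $u$ show that $\ell$ lies between the smallest and the largest norm of the vertices attaining the maximum.

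The maximized expression is separable, so these vertices form a product set. Changing one entry at a time, we find two of them, $a$ and $a'$, that differ in at most one entry and satisfy $\|a\|\le\ell\le\|a'\|$. Choose $t\in[0,1]$ with $\ell^2=(1-t)\|a\|^2+t\|a'\|^2$, and put $\bar\ell=(1-t)\|a\|+t\|a'\|\ge\mu$. Then

$$
\ell^2-\bar\ell^2=t(1-t)\big(\|a'\|-\|a\|\big)^2\le\tfrac14\|a'-a\|^2\le\omega_0^2\bar\ell^2.
$$

Hence $r\ell\le r^*\bar\ell$, and

$$
G(u)=(1-t)a^Tx+t\,a'^Tx+r\ell\le(1-t)\big(a^Tx+r^*\|a\|\big)+t\big(a'^Tx+r^*\|a'\|\big)\le\beta.\qquad∎
$$

As an example, take $m=n=1$, $[A]=[1-\tau,1+\tau]$ and $[b]=[0,2(1+\tau)]$, with $0<\tau<1$. Then $\Sigma=[0,2]$ and $r^*=1$. The conservative program gives $r_{\rm LP}=1-\tau$, whereas $r_{\rm C}\ge1-\tau^2/(2(1-\tau)^2)$.

### E. Inner Approximations in Other Norms

The largest $p$-norm ball is given by a linear program of polynomial size for $p=\infty$ [1, Thm. 7]. The same is true for $p=1$, by imposing the linear description of $\Sigma$ from [2] on the $2n$ vertices of the ball. Unless P = NP, no other rational $p$ is exactly tractable.

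**Theorem 5 (Largest inscribed $p$-norm ball).** *Fix a rational $1<p<\infty$, and let the center be either fixed or variable. Deciding whether $\Sigma$ contains a $p$-norm ball of given radius is co-NP-hard for $m=1$, and Corollary 1 remains valid. If the largest radius is finite, an inscribed ball within a factor $1+\varepsilon$ of it can be found in time $\varepsilon^{-1/2}\operatorname{poly}(L,\log(1/\varepsilon))$.*

*Proof.* Let $q=p/(p-1)$. Condition (1) holds with $\|a\|_q$ in place of $\|a\|$.

For the hardness, use (3) with $\tau=1/2$, $\alpha_j=(g_j/W)^{1/q}$, $\xi=\psi'(0)/\tau$ and

$$
\psi(z)=\Big(\tfrac{1+z}2(1+\tau)^q+\tfrac{1-z}2(1-\tau)^q\Big)^{1/q}.
$$

Then $\|\alpha\|_q=1$, $\|a_\sigma\|_q=\psi(z)$ and $a_\sigma^T\alpha^*=1+\tau z$, where $\alpha_j^*=\alpha_j^{q-1}$. Strict concavity of $\tanh$ on $[0,\infty)$ gives

$$
\frac{\xi}{\psi(0)}=\frac{\tanh(q\operatorname{artanh}\tau)}{q\tau}<1,
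$$

so again $\underline b<0<\overline b$.

On $[-1,1]$, the function $-\psi''$ is bounded below by a positive constant depending on $q$. Thus (5) holds with $h=c_q/W^2$ for a small rational constant $0<c_q<\min\{\xi,1/100\}$. The proofs of Theorem 1 and Corollary 1 now apply with $\gamma=h/10$ and $x_0=(\xi-h)\alpha^*$. The diagonal scaling used for rounding obeys the same bounds in every $p$-norm.

For the algorithm, replace the square of each endpoint $e$ by a rational weight in $[|e|^q,(1+\varepsilon)|e|^q]$. Take $e_j$ to be the endpoint of smaller weight, and replace the square root by $\phi(s)=s^{1/q}$. Lemma 1 holds by strict concavity. Since $\phi'$ is convex, for $0<s<s'$ and $t\ge0$ we have

$$
\phi'(s+t)-\phi'(s'+t)\le\phi'(s)-\phi'(s')\le\phi(s')\Big(\frac1s-\frac1{s'}\Big).
$$

This replaces (7) and at most doubles the loss in Lemma 2.

With $H=n$ and $N$ doubled, the proof of Theorem 2 gives (8) in the $q$-norm with the factor $(1+\varepsilon)^2$. The comparisons involve algebraic numbers of degree bounded in terms of $q$, so they take polynomial time. After rescaling $\varepsilon$, the proof of Theorem 3 applies, with $r_\square\le r^*\le nr_\square$ in place of (2). ∎

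### F. Inner Approximations Summary

The table compares the methods for the Euclidean ball with variable center. Every method returns a ball contained in $\Sigma$.

| Method | Guaranteed fraction of $r^*$ | Cost |
|---|---|---|
| [1, Thm. 10] | $1$ | LP with up to $2m\cdot2^n$ constraints |
| [1, Thm. 9] | none stated; can be $1-\Theta(\omega_0)$ | LP of polynomial size |
| Theorem 4, for $\omega_0<\infty$ | $(1+\omega_0^2)^{-1/2}$ | cone program of size $O(mn)$ |
| Theorem 3 | $(1+\varepsilon)^{-1}$ | $\min\{K,2^{n/2}\}\operatorname{poly}(L,\log(1/\varepsilon))$ |

## V. Applications

The figures in this section follow from the proved bounds. They are not measurements of an implementation.

### A. Evaluating the Kinetostatic Problem

For $J([q])^Tf=[\tau]$ the dimension is at most six, so the vertices can be enumerated and the asymptotic gain matters little. Program (10) is still a compact alternative with a guarantee. Consider the $3\times2$ example of [1, Sec. IV-C], whose entries have radius $0.01$. The smallest vertex norm is $\|(0.2309,0.6858)\|>0.72$, so $\omega_0<0.0139$. Program (10) is therefore within $0.01\%$ of the largest radius for every feasible right-hand side.

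### B. Evaluating Future Dynamic Capabilities

For $M([q])\ddot q=[\tau_e]$, both $m$ and $n$ equal the number of joints. With 30 joints and all entries uncertain, the exact program of [1] has about $6.4\times10^{10}$ constraints. Program (10) has 3660 linear inequalities and 60 three-dimensional cones, apart from sign constraints.

If $\omega\le0.1$, program (10) loses at most $0.5\%$ of the radius. For the finer accuracy $\varepsilon=10^{-4}$, the test of Theorem 2 has $N\le241$. It thus keeps fewer than 500 of the $2^{30}$ vertices of a row at each stage.

## VI. Conclusion

The tractability question of [1] has a two-part answer. Unless P = NP, the largest ball in a tolerance solution set cannot be computed exactly in polynomial time, even for one equation with narrow intervals. It can be approximated from inside to any relative accuracy $\varepsilon$, at a cost growing as $\varepsilon^{-1/2}$ up to logarithmic factors. For narrow intervals, a single cone program already gives second-order accuracy.

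The exponent $1/2$ is shown to be best possible only relative to Subset Sum. The variable-center scheme also relies on the ellipsoid method, so its suitability for real-time control remains to be studied.

## References

[1] J. K. Pickard, V. Padois, M. Hladík, and D. Daney, "Efficient set-based approaches for the reliable computation of robot capabilities," arXiv:2104.00279, 2021.

[2] J. Rohn, "Inner solutions of linear interval systems," in *Interval Mathematics 1985*. Springer, 1986, pp. 157–158.

[3] S. P. Shary, "Solving the linear interval tolerance problem," *Math. Comput. Simul.*, vol. 39, pp. 53–85, 1995.

[4] E. D. Popova, "Inner estimation of the parametric tolerable solution set," *Comput. Math. Appl.*, vol. 66, pp. 1655–1665, 2013.

[5] A. Atamtürk and A. Gómez, "Maximizing a class of utility functions over the vertices of a polytope," *Oper. Res.*, vol. 65, 2017.

[6] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

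[7] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.

[8] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms," arXiv:1109.5241, 2011.

[9] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, vol. 21, 1974.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[12] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and bicriteria path," arXiv:1704.04546, 2017.

[13] "A refutation of #ETH via ring CSPs, and its algorithmic consequences," preprint, arXiv:2612.34699, 2026.

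[14] B. Li and L. Ye, "Subset Sum via partial match," arXiv:2610.10446, 2026.
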